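# A conservation law for observer-based detection of bias injection attacks, and when secure sensors lift it

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much detectability at the onset of a bias injection attack (BIA) a constant-gain observer must give up to gain detectability at steady state. Detectability is the Kullback–Leibler divergence (KLD) of the residual. The plant is an observable linear Gaussian system that has no unit eigenvalue and admits a steady-state Kalman filter.

When all sensors are exposed and the KLD is aggregated over biases by a determinant, we obtain the whole Pareto frontier in closed form. It depends only on the Kalman poles $\lambda_j$, and its points are attained by gains computed from one Lyapunov equation. The product of the onset and steady-state determinants exceeds its Kalman value by less than the sharp factor $\prod_j 4/|1-\lambda_j|^2$. For single-output plants this is also the exact frontier of the worst-case KLD.

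For an arbitrary attacked set, with linearly independent sensors and a positive definite impact weight, we prove a dichotomy. The worst-case steady-state KLD can be made arbitrarily large while the worst-case onset KLD stays bounded away from zero if and only if the observability indices of the secure and attacked sensors satisfy a matching condition.

## 1. Introduction

A standard monitor for a cyber-physical system consists of an observer and a $\chi^2$ test on its residual. A bias injected into the sensors shifts the mean of the residual. The power of the test at a given instant is then determined by the KLD between the attacked and the nominal residual.

The Kalman gain maximizes this divergence when the attack starts. Afterwards the estimate absorbs part of the bias, and other gains can do much better. The designer therefore needs to know how much steady-state detectability a given sacrifice at onset can buy, which gain buys it, and whether protecting some sensors changes the answer.

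### 1.1 Related work

Bai, Pasqualetti and Gupta [1] used the KLD to quantify stealthiness, and Fang and Zhu [2] derived stealthiness–distortion trade-offs. Those results optimize the attack. On the defender's side, Hashemi and Ruths [3] co-designed gains for security and nominal performance through linear matrix inequalities (LMIs).

KLD-based observer design against BIAs is due to Tosun et al. [4, 5]. The closest work is that of Dong and Teixeira [6], whose model we adopt. They allow partially attacked sensors, prove that the Kalman filter is optimal at onset, and give bi-convex and LMI approximations for one-step and steady-state detectability. They also raise the question of balancing transient against steady-state detectability. Their approximations give lower bounds on the optimal values. To our knowledge, the frontier itself has not been determined before.

The mathematics is related to orthogonal polynomials on the unit circle. For one output and all Kalman poles at zero, the residual is autoregressive. Our frontier then follows from the classical Szegő–Levinson recursion, and the optimum has equal reflection coefficients [7]. In that case the scalarized objective also appears in the deformed Verblunsky coefficients of Bourgade, Nikeghbali and Rouault [8], and in the scalar and matrix Hua–Pickrell sum rules of Gamboa, Nagel and Rouault [9]. Treating one pole at a time is the idea of the multipoint Schur algorithm [10]; see also the entropy formula in [11]. Our proofs do not use these results. They work in state space and cover arbitrary poles and any number of outputs.

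### 1.2 Main contributions

All results hold under Assumption 2.1 and concern observers with a constant gain.

- **Exact frontier.** For every attacked set, we bound the log-determinant gain in steady-state KLD by an explicit function of the Kalman poles and of the log-determinant increase in residual covariance. When all sensors are exposed, that increase is the onset loss, and closed-form gains attain the bound (Theorem 3.4).
- **Conservation law.** When all sensors are exposed, we find the exact supremum of the product of the onset and steady-state determinants (Corollary 3.5). For single-output plants of any order, we solve the worst-case trade-off globally (Corollary 3.6).
- **Role of secure sensors.** For independent sensors and a positive definite impact weight, an integer test decides whether a lower bound on worst-case onset detectability always limits worst-case steady-state detectability (Theorem 3.7). If the output matrix is invertible, it does so exactly when more than half of the sensors are attacked.

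Section 2 states the problem and Section 3 gives the results. Section 4 summarizes the design procedure, Section 5 gives examples, and Section 6 concludes. The longer proofs are in Appendix A.

**Notation.** $M^*$ is the conjugate transpose, $\succeq$ is the semidefinite order, and $\sigma_{\min}$ is the smallest singular value. A matrix or polynomial is Schur if its eigenvalues or roots lie in the open unit disc. The $\mathcal H_2$ norm of a transfer matrix $V$ is $\|V\|_2$, and $e_i$ is the $i$th unit vector.

## 2. Model Description and Problem Statement

### 2.1 System model

The plant and the observer are

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+B_\omega\omega(k), & y(k)&=Cx(k)+D_\omega\omega(k)+y_a(k),\\
\hat x(k+1)&=A\hat x(k)+Bu(k)+Lr(k), & r(k)&=y(k)-C\hat x(k).
\end{aligned}
$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $\omega$ is standard Gaussian white noise. We consider only real gains $L$ that are *stabilizing*, meaning that $F=A-LC$ is Schur. The stationary attack-free covariance of $r$ is $\Sigma=\Sigma(L)$.

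**Assumption 2.1.** The pair $(A,C)$ is observable and $1$ is not an eigenvalue of $A$. The filtering Riccati equation has a stabilizing solution, with Kalman gain $K$ and innovation covariance $S=\Sigma(K)\succ0$.

Stable unobservable modes do not affect the residual and can be deleted. Process and measurement noise may be correlated. We write $\Lambda=A-KC$ and call its eigenvalues $\lambda_1,\dots,\lambda_n$ the *Kalman poles*.

### 2.2 BIA characterization

Let $\mathcal A$ be the set of $m\ge1$ attacked sensors and $\mathcal S$ the set of secure sensors. The columns of $D_a\in\mathbb R^{p\times m}$ are $e_i$, $i\in\mathcal A$. The attack is $y_a(k)=D_aa$ for $k\ge0$, and it starts with the estimation error in steady state. The KLD of the residual at time $k\in\{0,1,\dots,\infty\}$ is $a^\top\Psi_k(L)a$, where

$$
\Psi_k(L)=\tfrac12D_a^\top\Phi_k(L)^\top\Sigma^{-1}\Phi_k(L)D_a,\qquad \Phi_k(L)=I-C\sum_{l<k}F^lL .
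$$

For an impact weight $W\succeq0$ with $\Gamma=D_a^\top WD_a\ne0$, the worst-case detectability of [6] is

$$
J_k(L)=\min\{a^\top\Psi_k(L)a:\ a^\top\Gamma a\ge1\}.
$$

When $\Psi_k\succ0$, the biases whose KLD stays below a given level form an ellipsoid with volume proportional to $(\det\Psi_k)^{-1/2}$. This motivates the quantities

$$
\ell(L)=\log\frac{\det\Sigma(L)}{\det S},\qquad g(L)=\log\frac{\det\Psi_\infty(L)}{\det\Psi_\infty(K)} .
$$

The first is the loss in nominal prediction accuracy. For $D_a=I$ it is also the onset loss, since then $\ell(L)=\log(\det\Psi_0(K)/\det\Psi_0(L))$. The second is the steady-state gain.

### 2.3 Problem statement

**Problem 2.2 (Onset versus steady state).**

1. For $D_a=I$, maximize $g(L)$ subject to an upper bound on $\ell(L)$.
2. For a general $D_a$, decide whether $\mathcal J(\epsilon)=\sup\{J_\infty(L):J_0(L)\ge\epsilon\}$ is finite for every $\epsilon\in(0,J_0(K)]$.

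## 3. Main results

We need three lemmas. The first expresses every observer through the Kalman innovation $e$, which is white with covariance $S$ in the absence of attacks.

**Lemma 3.1 (Innovation form).** *Let $\Delta=K-L$, so that $F=\Lambda+\Delta C$. Let $\xi$ be the Kalman estimate minus $\hat x$, and write $\xi^+$ for its next value. Then*

$$
\xi^+=F\xi+\Delta e=\Lambda\xi+\Delta r,\qquad r=C\xi+e. \tag{1}
$$

*Hence $\Sigma=S+CXC^\top$, where $X=FXF^\top+\Delta S\Delta^\top$. With $Q(z)=I+C(zI-F)^{-1}\Delta$,*

$$
\Phi_\infty(L)=Q(1)\Phi_\infty(K),\qquad \det Q(1)=\frac{\det(I-\Lambda)}{\det(I-F)}, \tag{2}
$$

*and $\Phi_\infty(K)$ is invertible.*

*Proof.* Subtracting the two observer equations gives (1), with or without an attack. Taking stationary covariances gives the formula for $\Sigma$, and taking limiting means gives the first identity in (2). Sylvester's determinant identity gives the second. It also gives $\det\Phi_\infty(K)=\det(I-A)/\det(I-\Lambda)\neq0$. ∎

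To a pole $|\lambda|<1$ we attach the increasing function

$$
\gamma_\lambda(\ell)=2\operatorname{arsinh}\frac{\sqrt{(e^{\ell}-1)(1-|\lambda|^2e^{-\ell})}}{|1-\lambda|},\qquad \ell\ge0 .
$$

The frontier will be the best division of a budget $\ell$ among the Kalman poles:

$$
\mathcal G(\ell)=\max\Big\{\sum_{j=1}^n\gamma_{\lambda_j}(\ell_j):\ \ell_j\ge0,\ \sum_j\ell_j=\ell\Big\}.
$$

To evaluate it, fix $\theta>0$, put $\kappa=e^{-\theta}$, and define

$$
\zeta(\lambda)=\operatorname{arsinh}\Big(\frac{1+\lambda}{1-\lambda}\sinh\theta\Big),\qquad
h(\lambda)=\frac{\cosh\frac12(\zeta(\lambda)+\theta)}{\cosh\frac12(\zeta(\lambda)-\theta)} .
$$

We use the principal branch, so $\operatorname{Re}\zeta>0$ and $|\operatorname{Im}\zeta|<\pi/2$. Both functions are holomorphic on the unit disc and real on $(-1,1)$. Set

$$
\ell_\theta=2\sum_{j=1}^n\log|h(\lambda_j)|,\qquad g_\theta=2\sum_{j=1}^n\operatorname{Re}\zeta(\lambda_j). \tag{3}
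$$

**Lemma 3.2 (Closed form of $\mathcal G$).**

1. *We have $|h|>1$, $2h=(1+\lambda)\cosh\theta+(1-\lambda)\cosh\zeta$, and*
$$
h^2-(1+\lambda)h\cosh\theta+\lambda=0,\qquad e^{\zeta}=\frac{h-\kappa}{1-\kappa h}. \tag{4}
$$
2. *The map $\theta\mapsto\ell_\theta$ is an increasing bijection of $(0,\infty)$. Moreover $\mathcal G(\ell_\theta)=g_\theta$, and $\mathcal G(\ell)\le g_\theta+(\ell-\ell_\theta)\coth\theta$ for all $\ell\ge0$.*
3. *As $\ell\to\infty$, $\mathcal G(\ell)-\ell$ increases strictly to $\sum_j\log(4/|1-\lambda_j|^2)$.*

*Proof.* See Appendix A.1. ∎

The next inequality is the source of the limitation. It does not involve $C$, which explains why only the Kalman poles matter.

**Lemma 3.3 (Determinant inequality).** *Let $X\succ0$, $Y\succ0$ and $E$ be real $n\times n$ matrices with*

$$
\begin{bmatrix}X&EX\\XE^\top&X\end{bmatrix}\succeq\begin{bmatrix}\Lambda\\I\end{bmatrix}Y\begin{bmatrix}\Lambda\\I\end{bmatrix}^\top . \tag{5}
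$$

*Then, with $\ell=\log(\det X/\det Y)$,*

$$
\Big|\,\ell+2\log\frac{|\det(I-E)|}{\det(I-\Lambda)}\Big|\le\mathcal G(\ell).
$$

*Proof.* A complex change of basis acts on $X,Y$ by congruence and on $E,\Lambda$ by similarity. It preserves the claim. By Schur triangularization we may therefore assume that $Y=I$ and that $\Lambda$ is lower triangular with diagonal $\lambda_1,\dots,\lambda_n$.

Put $U=(I-E)X$. Evaluating (5) at the vector $(a,b-a)$ gives

$$
b^*Xb-2\operatorname{Re}\big(a^*U(b-a)\big)\ge\|b-(I-\Lambda)^*a\|^2,\qquad a,b\in\mathbb C^n. \tag{6}
$$

Taking $b=0$ shows that $U+U^*\succ0$. The leading $j\times j$ blocks $X_j$ and $U_j$ are thus invertible. Define the pivots $x_j=\det X_j/\det X_{j-1}$ and $u_j=\det U_j/\det U_{j-1}$, with empty determinants equal to one.

Fix $j$, and write $x,u,\lambda$ for $x_j,u_j,\lambda_j$. Solve $X_jv=xe_j$ and $w^*U_j=ue_j^\top$, and extend $v,w$ by zeros. By Cramer's rule both have $j$th coordinate $1$. Hence

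$$
v^*Xv=x,\qquad w^*Uv=w^*Uw=u,\qquad (\Lambda^*w)_j=\bar\lambda .
$$

Substitute $a=\alpha w$ and $b=\beta v$ in (6), and keep only the $j$th coordinate on the right. For all $\alpha,\beta\in\mathbb C$,

$$
(x-1)|\beta|^2-2\operatorname{Re}\big(\bar\alpha\beta(u-1+\lambda)\big)+\big(2\operatorname{Re}u-|1-\lambda|^2\big)|\alpha|^2\ge0 .
$$

So $x\ge1$ and $|u-1+\lambda|^2\le(x-1)(2\operatorname{Re}u-|1-\lambda|^2)$. Expanding,

$$
|u|^2+x|1-\lambda|^2\le2\operatorname{Re}\big(u(x-\bar\lambda)\big)\le2|u|\,|x-\lambda| .
$$

Define $t_j$ by $e^{t_j}=|u|/(\sqrt x\,|1-\lambda|)$. The last inequality says that $\cosh t_j\le|x-\lambda|/(\sqrt x\,|1-\lambda|)$. Since

$$
|x-\lambda|^2-x|1-\lambda|^2=(x-1)(x-|\lambda|^2),
$$

this is equivalent to $2|t_j|\le\gamma_{\lambda_j}(\log x_j)$.

Finally, $\sum_j\log x_j=\ell$, and $2\sum_jt_j$ is the expression inside the absolute value in the claim. Summing over $j$ finishes the proof. ∎

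### 3.1 The exact frontier and the optimal gains

**Theorem 3.4 (Exact frontier).** *Let Assumption 2.1 hold.*

1. *For every attacked set and every stabilizing gain,*
$$
g(L)\le\mathcal G(\ell(L)).
$$
*This remains true when $D_a$ is any matrix of full column rank.*
2. *Let $D_a=I$, $\theta>0$ and $H=h(\Lambda)$. The equation*
$$
H^\top ZH-Z=C^\top S^{-1}C \tag{7}
$$
*has a unique solution $Z$, and $Z\succ0$. The gain*
$$
L_\theta=K-(I-\Lambda)(H-e^{-\theta}I)^{-1}Z^{-1}H^{-\top}C^\top S^{-1} \tag{8}
$$
*is real and stabilizing, with $\ell(L_\theta)=\ell_\theta$ and $g(L_\theta)=g_\theta$.*

*Consequently, for $D_a=I$ and every $\ell\ge0$, $\max\{g(L):\ell(L)\le\ell\}=\mathcal G(\ell)$.*

*Proof.* Replacing $y$ by $S^{-1/2}y$, we may assume $S=I$. This replaces $D_a$ by $S^{-1/2}D_a$ and leaves $\ell$ and $g$ unchanged.

*Part 1.* The matrix $\Lambda$ is similar to $\Lambda^\top$, and $(\Lambda^\top,C^\top)$ is controllable. So $(\Lambda,\Delta)$ is controllable for some $\Delta$, and therefore for a dense set of $\Delta$. For these, $(F,\Delta)$ is controllable too. By continuity it suffices to treat the case $X\succ0$.

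Consider (1) in the attack-free steady state. The conditional covariance of $\xi$ given the current $r$ is $Y=(X^{-1}+C^\top C)^{-1}$. Thus $\log(\det X/\det Y)=\ell(L)$.

Let $R=\mathbb E[\xi^+r^\top]$, and let $T\in\mathbb R^{m\times p}$ satisfy $T\Sigma T^\top=I$. Reverse the sign of the part of $\xi^+$ that is explained by $Tr$:

$$
\xi'=\xi^+-2RT^\top Tr,\qquad F'=F-2RT^\top TC .
$$

Then $\operatorname{Cov}\xi'=\operatorname{Cov}\xi^+=X$, while $\mathbb E[\xi^+\xi^\top]=FX$ and $\mathbb E[\xi'\xi^\top]=F'X$. Both $\xi^+-\Lambda\xi$ and $\xi'-\Lambda\xi$ are linear functions of $r$. The covariances of $(\xi^+,\xi)$ and $(\xi',\xi)$ dominate their conditional covariances given $r$. So (5) holds for both $E=F$ and $E=F'$. Applying Lemma 3.3 to each and subtracting,

$$
e^{\mathcal G(\ell(L))}\ge\frac{|\det(I-F')|}{\det(I-F)}=\big|\det\big(I+2TC(I-F)^{-1}RT^\top\big)\big| . \tag{9}
$$

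Summing the autocovariances of $r$ gives

$$
Q(1)Q(1)^\top=\Sigma+C(I-F)^{-1}R+R^\top(I-F)^{-\top}C^\top .
$$

The matrix on the right of (9) therefore has symmetric part $TQ(1)Q(1)^\top T^\top\succ0$. Adding a real skew-symmetric matrix to a positive definite matrix cannot decrease its determinant, because skew-symmetric matrices have imaginary eigenvalues. Hence

$$
\det\big(TQ(1)Q(1)^\top T^\top\big)\le e^{\mathcal G(\ell(L))} .
$$

Maximizing over $T$ shows that the product of the $m$ largest eigenvalues of $Q(1)^\top\Sigma^{-1}Q(1)$ is at most $e^{\mathcal G(\ell(L))}$. By (2), $e^{g(L)}$ is the determinant of the compression of this matrix to the range of $\Phi_\infty(K)D_a$. Eigenvalue interlacing proves Part 1.

*Part 2.* The matrix $H$ is real and its eigenvalues lie outside the closed unit disc. So (7) has the unique solution

$$
Z=\sum_{k\ge1}(H^{-k})^\top C^\top CH^{-k}.
$$

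By (4), $\Lambda=H(H-\cosh\theta\,I)(\cosh\theta\,H-I)^{-1}$. Every $H$-invariant subspace is thus $\Lambda$-invariant. Hence $(H,C)$ is observable and $Z\succ0$.

Put $X=Z^{-1}$, $N=(I-\Lambda)(H-\kappa I)^{-1}$ and $M=I+\kappa N=\Lambda+NH$. The quadratic equation in (4) can be rewritten as

$$
MH^{-1}=\kappa I+\tfrac12(1+\kappa^2)N. \tag{10}
$$

The gain (8) has $\Delta=NXH^{-\top}C^\top$. Using (7),

$$
F=M-NXH^{-\top}Z,\qquad \Delta\Delta^\top=NX\big(Z-H^{-\top}ZH^{-1}\big)XN^\top .
$$

Therefore

$$
FXF^\top+\Delta\Delta^\top=MXM^\top+NXN^\top-MH^{-1}XN^\top-NXH^{-\top}M^\top=X,
$$

where the last step uses $M=I+\kappa N$ and (10).

Suppose $w^*F=\mu w^*$ with $w\neq0$ and $|\mu|\ge1$. This Lyapunov equation forces $w^*\Delta=0$. Then $w^*\Lambda=\mu w^*$, which is impossible. So $F$ is Schur, and $X$ is the covariance in Lemma 3.1. Consequently

$$
\det\Sigma=\det(I+XC^\top C)=\det(XH^\top ZH)=(\det H)^2=e^{\ell_\theta}.
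$$

Also $I-F=NX(H^{-\top}-\kappa I)Z$. By (2) and (4),

$$
\det Q(1)=\frac{\det(H-\kappa I)}{\det(H^{-1}-\kappa I)}=\det H\cdot\prod_je^{\zeta(\lambda_j)} .
$$

Since $D_a$ is invertible, $e^{g(L_\theta)}=|\det Q(1)|^2/\det\Sigma=e^{g_\theta}$.

The final assertion follows from Lemma 3.2, with $L=K$ when $\ell=0$. ∎

**Corollary 3.5 (Conservation law).** *Under Assumption 2.1 with $D_a=I$,*

$$
\sup_L\frac{\det\Psi_0(L)\,\det\Psi_\infty(L)}{\det\Psi_0(K)\,\det\Psi_\infty(K)}=\prod_{j=1}^n\frac{4}{|1-\lambda_j|^2},
$$

*and the supremum is not attained. For $\mu=\tanh\theta$, the gain $L_\theta$ is a global maximizer of $\log\det\Psi_0(L)+\mu\log\det\Psi_\infty(L)$.*

*Proof.* The ratio is $e^{g(L)-\ell(L)}$, and the weighted objective is $\mu g(L)-\ell(L)$ plus a constant. Apply Theorem 3.4 and Lemma 3.2. ∎

### 3.2 Consequences for worst-case detectability

**Corollary 3.6.** *Let Assumption 2.1 hold.*

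1. *For all $D_a$ and $W\succeq0$ with $\Gamma\ne0$, we have $J_\infty(L)\le e^{\mathcal G(\ell(L))}J_\infty(K)$.*
2. *If $D_a=I$ and $W\succ0$, then $J_0(L)J_\infty(L)$ is bounded over all stabilizing gains.*
3. *If $p=1$, then for $0<\epsilon\le J_0(K)$,*
$$
\mathcal J(\epsilon)=J_\infty(K)\exp\mathcal G\big(\log(J_0(K)/\epsilon)\big).
$$
*The optimum is attained by $K$ if $\epsilon=J_0(K)$, and otherwise by the gain $L_\theta$ with $\ell_\theta=\log(J_0(K)/\epsilon)$. Moreover, $J_k(L)J_\infty(L)$ is bounded for each fixed $k<\infty$.*

*Proof.* For Part 1, apply Theorem 3.4 to each single column $D_aa$. This gives $\Psi_\infty(L)\preceq e^{\mathcal G(\ell(L))}\Psi_\infty(K)$.

Part 2 follows from Corollary 3.5 and $J_k^p\le\det\Psi_k/\det\Gamma$.

For $p=1$ we have $J_k=\Psi_k/\Gamma$, so the formula is Theorem 3.4. In this case $\Phi_k(L)$ is the step response of $\det(zI-A)/\det(zI-F)$ at time $k$. Monic Schur polynomials of degree $n$ have bounded coefficients, so $\Phi_k(L)$ is bounded for fixed $k$. Since $J_k=\Phi_k^2J_0$, the last claim follows from Part 2. ∎

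### 3.3 Partially attacked sensors

Assume now that $C$ has full row rank. Number its rows $c_1,\dots,c_p$ with the **secure sensors first**, and scan

$$
c_1,\dots,c_p,\ c_1A,\dots,c_pA,\ c_1A^2,\dots
$$

Keep each row that is independent of its predecessors. The kept rows are $c_iA^d$ with $0\le d<\nu_i$, where $\nu_i\ge1$ and $\sum_i\nu_i=n$. These $\nu_i$ are the observability indices for this ordering. Consider the inequalities

$$
\#\{i\in\mathcal A:\nu_i\le j\}\ \le\ \sum_{l\in\mathcal S}\min(\nu_l,\,j+1),\qquad j=1,\dots,n. \tag{11}
$$

They say that each attacked sensor $i$ can be matched to its own kept secure row $c_lA^d$ with $d\le\nu_i$.

**Theorem 3.7 (When secure sensors lift the law).** *Let Assumption 2.1 hold, let $C$ have full row rank, and let $\Gamma\succ0$. Below, $c,c'>0$ depend only on the plant, $D_a$ and $W$.*

1. *If (11) holds for every $j$, there are stabilizing gains $L^{(\eta)}$ such that, as $\eta\to0$,*
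$$
J_\infty(L^{(\eta)})\to\infty\qquad\text{and}\qquad\liminf J_k(L^{(\eta)})>0\quad\text{for every fixed }k\ge0 .
$$
*In particular, $\mathcal J(\epsilon)=\infty$ for all small $\epsilon$.*
2. *If (11) fails at some $j$, then $J_0(L)^jJ_\infty(L)\le c$ for all stabilizing $L$. For all small $\epsilon$,*
$$
c'\epsilon^{-1}\le\mathcal J(\epsilon)\le c\,\epsilon^{-j}.
$$
3. *If $2m>n$, then $J_k(L)J_\infty(L)\le c(k+1)^2$ for all stabilizing $L$ and all finite $k$.*

*Proof.* See Appendices A.2 and A.3. ∎

The test (11) does not depend on the noise or on $W$. When it fails at $j=1$, $\mathcal J(\epsilon)$ has exact order $1/\epsilon$. By Corollary 3.6, the same order holds when no sensor is secure.

If $C$ is invertible, all $\nu_i$ equal one and (11) reads $2m\le p$. Parts 1 and 3 then settle every transient instant, including the one-step case of [6]. For a fixed $k$, driving $J_\infty$ to infinity forces $J_k\to0$ exactly when more than half of the sensors are attacked.

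**Remark 3.8 (Scope).** These limits concern one observer with a constant gain. They do not apply to banks of observers or to residual filters with additional states. The gains in Part 1 have $m$ poles at $1-\eta^2$, so their large steady-state KLD builds up slowly. Their entries need not remain bounded.

## 4. Algorithm design

For $D_a=I$, a Pareto-optimal gain with onset loss $\ell>0$ is obtained as follows.

1. Compute $K$, $S$ and $\Lambda=A-KC$.
2. Solve the monotone scalar equation $\ell_\theta=\ell$ from (3) by bisection.
3. With $\mathsf T=(I+\Lambda)(I-\Lambda)^{-1}$ and the principal square root, form
$$
H=\tfrac12\Big[(I+\Lambda)\cosh\theta+(I-\Lambda)\big(I+\mathsf T^2\sinh^2\theta\big)^{1/2}\Big].
$$
4. Solve (7) and return (8).

Step 3 follows from Lemma 3.2, because $\operatorname{Re}\cosh\zeta>0$. The residual covariance needed by the $\chi^2$ test is $S+CZ^{-1}C^\top$.

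## 5. Examples

### 5.1 Autoregressive plants

If all Kalman poles are zero, then $\zeta(0)=\theta$ and $h(0)=\cosh\theta$. Hence

$$
\mathcal G(\ell)=2n\operatorname{arcosh}\big(e^{\ell/(2n)}\big).
$$

For a single output, halving the onset KLD multiplies the steady-state KLD by at most about $5.8$, $11.3$ and $61.4$ for $n=1,2,6$. The corresponding gains $L_\theta$ attain these factors. For $n=2$, $\Lambda=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and $C=[1\ \ 0]$, formula (8) gives $L_\theta=K-[\mu(1-\mu)\ \ \mu]^\top$ with $\mu=\tanh\theta$.

### 5.2 Thermal system

The six-room model in [6] has $n=6$, $p=5$ and a Schur matrix $A$. The kernel of $C$ is spanned by $v=(1,-1,-1,1,-1,1)^\top$, and $CAv=0.1\,(1,-1,0,0,0)^\top$. Thus whichever of sensors 1 and 2 is scanned first has index $2$, and all other indices are $1$. For $\Gamma\succ0$, Theorem 3.7 gives the following.

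| Attacked set | Test (11) | Conclusion |
|---|---|---|
| $\{1,3,5\}$ | holds | $J_\infty\to\infty$ is possible with each fixed $J_k$ bounded below |
| $\{1,2,3\}$ | fails at $j=2$ | $J_0^2J_\infty$ is bounded |
| $\{1,2,3,5\}$ | fails at $j=1$, and $2m>n$ | $J_kJ_\infty$ is bounded for each fixed $k$ |

The first and last rows are the two scenarios simulated in [6]. They lie on opposite sides of the dichotomy. The first two rows show that the number of attacked sensors alone does not decide the outcome.

## 6. Conclusions

With all sensors exposed, the determinant trade-off between onset and steady-state detectability is fixed by the Kalman poles and attained by explicit gains. With independent sensors and a positive definite impact weight, the matching condition (11) decides whether secure sensors remove the corresponding worst-case limitation.

The exact worst-case frontier for several outputs remains open. So does the best exponent in Part 2 of Theorem 3.7 when $j>1$ and some sensors are secure.

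## Appendix A. Technical Proofs

### A.1 Proof of Lemma 3.2

Put $\alpha=(\zeta+\theta)/2$ and $\beta=(\zeta-\theta)/2$. The definition of $\zeta$ gives $\lambda=\tanh\beta/\tanh\alpha$. Hence

$$
h=\frac{\cosh\alpha}{\cosh\beta},\quad\frac\lambda h=\frac{\sinh\beta}{\sinh\alpha},\quad
1-\lambda=\frac{\sinh\theta}{\sinh\alpha\cosh\beta},\quad1+\lambda=\frac{\sinh\zeta}{\sinh\alpha\cosh\beta}.
$$

It follows that $h+\lambda/h=(1+\lambda)\cosh\theta$ and $h-\lambda/h=(1-\lambda)\cosh\zeta$. Also $h=(\kappa+e^\zeta)/(1+\kappa e^\zeta)$. This proves the identities in Part 1.

Let $t=\operatorname{Re}\zeta>0$. Since $\alpha$ and $\beta$ have the same imaginary part,

$$
\begin{gathered}
|\cosh\alpha|^2-|\cosh\beta|^2=|\sinh\alpha|^2-|\sinh\beta|^2=\sinh t\sinh\theta,\\
|\sinh\alpha|^2+|\cosh\beta|^2=\cosh t\cosh\theta .
\end{gathered}
$$

With $x=|h|^2$, this gives

$$
x-1=\frac{\sinh t\sinh\theta}{|\cosh\beta|^2}>0,\qquad1-\frac{|\lambda|^2}x=\frac{\sinh t\sinh\theta}{|\sinh\alpha|^2}.
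$$

The product of these two numbers is $|1-\lambda|^2\sinh^2t$, so $\gamma_\lambda(\log x)=2t$. Their sum is $|1-\lambda|^2\sinh t\cosh t\coth\theta$. Differentiating the definition of $\gamma_\lambda$ therefore gives

$$
\gamma_\lambda'(\log x)=\frac{x-|\lambda|^2/x}{|1-\lambda|^2\sinh t\cosh t}=\coth\theta. \tag{12}
$$

By (12), the continuous map $\theta\mapsto\log x$ is injective. It tends to $0$ and $\infty$ at the two ends of $(0,\infty)$, because $t$ does. So it is an increasing bijection, and (12) shows that $\gamma_\lambda$ is concave with slope greater than $1$.

At the allocation $\ell_j=\log|h(\lambda_j)|^2$, all slopes equal $\coth\theta$. Summing the tangent inequalities proves Part 2. Each $\gamma_\lambda(\ell)-\ell$ increases strictly to $\log(4/|1-\lambda|^2)$, which proves Part 3. ∎

In the remaining proofs, $\lesssim$ and $\gtrsim$ hide positive constants that are independent of $L$, $\eta$ and $k$.

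### A.2 Proof of Theorem 3.7: upper bounds

**A norm adapted to the gain.** Put $\hat C=\Sigma^{-1/2}C$ and $\|x\|_L^2=\sum_{l\ge0}\|\hat CF^lx\|^2$. By observability this is the norm of an inner product $\langle\cdot,\cdot\rangle_L$. Since $\|x\|_L^2=\|\hat Cx\|^2+\|Fx\|_L^2$,

$$
\mathcal E(x):=\|\hat Cx\|^2+\|(I-F)x\|_L^2=2\langle x,(I-F)x\rangle_L. \tag{13}
$$

We have $\|\Sigma^{-1/2}QS^{1/2}\|_2^2=p$, which gives $\|\Delta y\|_L\lesssim\|y\|$. Together with $C(zI-F)^{-1}=Q(z)C(zI-\Lambda)^{-1}$, it also gives the first bound below. The second then follows from $L=K-\Delta$:

$$
\|x\|_L\lesssim\|x\|,\qquad\|Ly\|_L\lesssim\|y\|. \tag{14}
$$

Since $\Sigma\succeq S$, we have $J_0\lesssim1$. Let $x_a=(I-F)^{-1}LD_aa$, so that $\Phi_\infty D_aa=D_aa-Cx_a$. As $\Psi_\infty\succeq J_\infty\Gamma$ and $\Gamma\succ0$,

$$
\sqrt{J_\infty}\,\|a\|\lesssim\|a\|+\|\hat Cx_a\|. \tag{15}
$$

**Part 2.** Suppose (11) fails at $j$. Let $\mathcal Ox=(\hat CF^dx)_{d<j}$ and

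$$
\mathcal N_j=\{x:CA^dx=0\text{ for all }d<j\}.
$$

Since $F=A$ on $\ker C$, we have $\ker\mathcal O=\mathcal N_j$ and $(I-F)\mathcal N_{j+1}\subseteq\mathcal N_j$.

Let $b_{i,d}$ be the basis dual to the kept rows $c_iA^d$. Every row scanned before $c_iA^d$ annihilates $b_{i,d}$, so $b_{i,d}\in\mathcal N_d$. Put

$$
\mathcal X_d=\operatorname{span}\{b_{i,d}:i\in\mathcal A,\ \nu_i>d\}.
$$

The first nonzero entry of $CA^db_{i,d}$ is in position $i$. Because the secure sensors come first, $CA^d$ maps $\mathcal X_d$ injectively into the range of $D_a$.

Take $x=\sum_{d<j}x_d$ with $x_d\in\mathcal X_d$. Then $CF^dx=CA^dx_d+\sum_{d'<d}CF^dx_{d'}$. Using $\Psi_0\succeq J_0\Gamma$ and (14),

$$
\sqrt{J_0}\,\|x_d\|\lesssim\|\mathcal Ox\|+\sum_{d'<d}\|x_{d'}\| .
$$

Induction on $d$ gives $\|x\|\lesssim J_0^{-j/2}\|\mathcal Ox\|$.

Project $\bigoplus_{d<j}\mathcal X_d$ onto the orthogonal complement of $\mathcal N_j$ for $\langle\cdot,\cdot\rangle_L$, and call the image $\mathcal V$. The projection preserves $\mathcal Ox$ and does not increase $\|x\|_L$. Therefore

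$$
\dim\mathcal V=\sum_{i\in\mathcal A}\min(\nu_i,j),\qquad\|v\|_L\lesssim J_0^{-j/2}\|\mathcal Ov\|\quad(v\in\mathcal V). \tag{16}
$$

The codimension of $\mathcal N_{j+1}$ is $\sum_i\min(\nu_i,j+1)$. Failure of (11) says exactly that this number is less than $\dim\mathcal V+m$. So some nonzero pair $(v,a)\in\mathcal V\times\mathbb R^m$ has $v-x_a\in\mathcal N_{j+1}$. Here $a\ne0$, because $\mathcal V\cap\mathcal N_{j+1}=\{0\}$.

For this pair, $\hat Cv=\hat Cx_a$. Moreover, $(I-F)v-LD_aa$ lies in $\mathcal N_j$ and is thus orthogonal to $v$. The identity $\hat CF^dv=\hat Cv-\sum_{l<d}\hat CF^l(I-F)v$ gives $\|\mathcal Ov\|\lesssim\mathcal E(v)^{1/2}$. By (13), (14) and (16),

$$
\mathcal E(v)=2\langle v,LD_aa\rangle_L\lesssim\|v\|_L\|a\|\lesssim J_0^{-j/2}\mathcal E(v)^{1/2}\|a\| .
$$

Hence $\|\hat Cx_a\|\le\mathcal E(v)^{1/2}\lesssim J_0^{-j/2}\|a\|$. Now (15) gives $J_\infty\lesssim J_0^{-j}$.

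**Part 3.** Let $C^\dagger$ be a right inverse of $C$. Then $\Phi_kD_aa=Cw_a$, where

$$
w_a=C^\dagger D_aa-\sum_{l<k}F^lLD_aa .
$$

Since $F$ is a contraction for $\|\cdot\|_L$, (14) gives $\|w_a\|_L\lesssim(k+1)\|a\|$. In particular $J_k\lesssim(k+1)^2$. This proves the claim when $J_\infty$ is below any fixed constant.

When $J_\infty$ is large enough, (15) gives $\|a\|\lesssim J_\infty^{-1/2}\|\hat Cx_a\|$. The space $\mathcal W=\{x_a:a\in\mathbb R^m\}$ then has dimension $m$. By (13) and (14), $\|\hat Cx_a\|^2\lesssim\|x_a\|_L\|a\|$. Hence

$$
\|\hat Cx\|\lesssim J_\infty^{-1/2}\|x\|_L\qquad(x\in\mathcal W).
$$

Since $m>n-m$, some $a\ne0$ has $w_a\in\mathcal W$. For this $a$,

$$
\sqrt{J_k}\,\|a\|\lesssim\|\hat Cw_a\|\lesssim J_\infty^{-1/2}(k+1)\|a\| .\qquad∎
$$

### A.3 Proof of Theorem 3.7: constructions

**Polynomial form of observers.** We recall a classical description [12]. Each row $c_iA^{\nu_i}$ is a combination of earlier rows. These $p$ relations can be written as $\sum_dP_{0,d}CA^d=0$. The matrix $P_0(z)=\sum_dP_{0,d}z^d$ has row degrees $\nu_i$, and its leading row-coefficient matrix is unit lower triangular.

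The matrix $N_0(z)=P_0(z)C(zI-A)^{-1}$ is polynomial, with row degrees below $\nu_i$. By observability and a dimension count, $x\mapsto N_0x$ is a bijection onto all polynomial vectors with such row degrees. With $P_L=P_0+N_0L$,

$$
I-C(zI-F)^{-1}L=P_L^{-1}P_0,\qquad Q=P_L^{-1}P_K,\qquad\frac{\det P_L}{\det P_0}=\frac{\det(zI-F)}{\det(zI-A)} .
$$

Choose $L$ so that $F$ and $A$ have disjoint spectra. The last identity then shows that $\det(zI-A)$ divides $\det P_0$. Both are monic of degree $n$, so they are equal. Thus $P_0(1)$ is invertible, and $\det P_L=\det(zI-F)$ for every $L$.

Call a real polynomial matrix $P$ *admissible* if it has row degrees $\nu_i$, an invertible leading row-coefficient matrix, and a Schur determinant. Then $PU=P_L$ for a constant invertible $U$ and a stabilizing $L$.

Let $V$ consist of some rows of $P^{-1}$. The corresponding components of $Ur$ have noise part $VP_Ke$, so their covariance has norm $\lesssim\|V\|_2^2$. Their mean under attack is $\Theta_ka$, where $\Theta_k$ is the step response of $VP_0D_a$ at time $k$. Discarding components cannot increase the KLD, so

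$$
J_k(L)\gtrsim\sigma_{\min}(\Theta_k)^2/\|V\|_2^2 \tag{17}
$$

whenever $V$ has at least $m$ rows.

**Lower bound in Part 2.** For $0<\eta<1$, take $P=(z-1+\eta)\operatorname{diag}(z^{\nu_i-1})$ and $V=P^{-1}$. Then $\|V\|_2^2\le p/\eta$. The matrix $\Theta_0$ is independent of $\eta$ and has rank $m$, and $\Theta_\infty=P_0(1)D_a/\eta$. By (17), $J_0\gtrsim\eta$ and $J_\infty\gtrsim1/\eta$, as required.

**Part 1.** We use the states of the secure sensors to add $m$ slow modes whose contribution to the noise stays bounded. Blocks $1$ and $2$ below refer to secure and attacked sensors, respectively.

*Step 1: matching.* Sort the pairs $(l,d)$ with $l\in\mathcal S$ and $0\le d<\nu_l$ by increasing $d$. Assign the first $m$ pairs to the attacked sensors in order of increasing $\nu_i$. By (11) this is possible, and sensor $i$ receives a pair $(l_i,d_i)$ with $d_i\le\nu_i$. The pairs used from sensor $l$ are those with $d<q_l$, for some $q_l\le\nu_l$ with $\sum_lq_l=m$.

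Let $\Pi(v)$ be the $m\times(p-m)$ matrix with rows $v^{d_i}e_{l_i}^\top$. Let $N$ be the nilpotent matrix with $N_{ii'}=1$ when $l_{i'}=l_i$ and $d_{i'}=d_i+1$, and zeros elsewhere. Fix a constant matrix $E$ such that

$$
T=I+E\,\Pi(0)^\top\qquad\text{and}\qquad\big[-\Pi(1)-E,\ I\big]P_0(1)D_a \tag{18}
$$

are invertible. A generic $E$ works, because neither determinant is the zero polynomial in $E$. For the second, this uses that $P_0(1)D_a$ has rank $m$.

*Step 2: an admissible matrix.* Fix $\alpha\in(0,\frac12)$, to be chosen in Step 4, and let $\eta>0$ be small. Put

$$
v=\frac{z-1+\eta}\eta,\qquad A_\eta=(1-\eta)I+\eta N,\qquad P_f=\operatorname{diag}_{i\in\mathcal A}\big((z-\alpha)^{\nu_i}\big).
$$

Note that $zI-A_\eta=\eta(vI-N)$. Let $T_\eta$ have rows $e_i^\top T(A_\eta-\alpha I)^{-\nu_i}$. It converges to an invertible matrix as $\eta\to0$. With $\Xi=(N-(1-\eta)I)T_\eta^{-1}$, define

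$$
G(z)=I+T_\eta(vI-N)^{-1}\Xi=(z-1+\eta^2)\,T_\eta(zI-A_\eta)^{-1}T_\eta^{-1}.
$$

By the choice of $T_\eta$, the strictly proper part of $P_fG$ is $T(vI-N)^{-1}\Xi$. Now define

$$
\begin{aligned}
P_{11}&=\operatorname{diag}_{l\in\mathcal S}\big(z^{\nu_l-q_l}v^{q_l}\big),&P_{12}&=-P_{11}\,v^{-1}\Pi(v^{-1})^\top\Xi,\\
P_{21}&=\Pi(v)+E,&P_{22}&=P_fG+P_{21}P_{11}^{-1}P_{12}.
\end{aligned}
$$

The block $P_{12}$ is polynomial with row degrees below $\nu_l$, because $d_i<q_{l_i}$.

Comparing entries, the strictly proper part of $v^{-1}\Pi(v)\Pi(v^{-1})^\top$ is $(vI-N)^{-1}$. Likewise, $v^{-1}\Pi(v^{-1})^\top=\Pi(0)^\top(vI-N)^{-1}$. The strictly proper part of $P_{21}P_{11}^{-1}P_{12}$ is therefore $-T(vI-N)^{-1}\Xi$. So $P_{22}$ is polynomial.

Since $d_i\le\nu_i$, the matrix $P$ with these four blocks has row degrees $\nu_i$. Its leading row-coefficient matrix is block lower triangular with invertible diagonal blocks. The roots of $\det P=\det P_{11}\det P_f\det G$ lie in $\{0,\alpha,1-\eta^2\}$. Hence $P$ is admissible.

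*Step 3: noise and steady state.* The last $m$ rows of $P^{-1}$ are

$$
V=G^{-1}P_f^{-1}\big[-P_{21}P_{11}^{-1},\ I\big],\qquad
G^{-1}=I+\frac{\eta}{z-1+\eta^2}\,T_\eta\big((1-\eta)I-N\big)T_\eta^{-1}.
$$

On the unit circle $|v|\ge1$, so $P_{21}P_{11}^{-1}$ is bounded there uniformly in $\eta$. Also $\|\eta/(z-1+\eta^2)\|_2\le1$. Therefore $\|V\|_2\lesssim1$.

At $z=1$ we have $v=1$, $P_{11}=I$ and $G^{-1}=\eta^{-1}T_\eta(I-N)T_\eta^{-1}$. By (18), $\sigma_{\min}(\Theta_\infty)\gtrsim1/\eta$. Then (17) gives $J_\infty\gtrsim\eta^{-2}$.

*Step 4: transient.* As $\eta\to0$, we have $G^{-1}\to I$ and $v^{-1}\to0$ uniformly on $|z|=2$. Column $l$ of $P_{21}P_{11}^{-1}$ tends to zero if $q_l\ge1$, and equals $z^{-\nu_l}Ee_l$ if $q_l=0$. By Cauchy's formula, each Markov parameter of $VP_0D_a$ converges to the corresponding parameter of

$$
\operatorname{diag}_{i\in\mathcal A}\big((1-\alpha/z)^{-\nu_i}\big)\,\Omega(z).
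$$

Here $\Omega$ is proper and independent of $\alpha$. Its value $\Omega(\infty)$ is the $(2,2)$ block of the leading row-coefficient matrix of $P_0$, which is unit lower triangular.

Thus $\lim_{\eta\to0}\Theta_k$ is a matrix polynomial of degree $k$ in $\alpha$. Its leading coefficient is

$$
\operatorname{diag}_{i\in\mathcal A}\binom{\nu_i+k-1}{k}\,\Omega(\infty),
$$

which is invertible. So the limit is singular for only finitely many $\alpha$. Choose $\alpha$ outside the countable union of these sets over all $k$. Then (17) gives $\liminf_{\eta\to0}J_k>0$ for every fixed $k$. ∎
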